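\documentclass{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsfonts, amsthm, amssymb}

\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\p}{P}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\mBIC}{mBIC}
\DeclareMathOperator{\mBIK}{mBIC2}
\DeclareMathOperator{\RSS}{RSS}
\DeclareMathOperator{\He}{He}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}{\Large\bf Limits of consistency of mBIC and mBIC2 in sparse linear regression with subgaussian errors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study linear regression with \(n\) observations, \(p\geq n\) predictors and \(p_0\) non-zero coefficients, where \(p_0\ln p=o(n)\), the usual identifiability condition holds, and models of size at most a constant multiple of \(p_0\) are compared. Szulc proved that for strictly subgaussian errors the modified Bayesian Information Criterion (mBIC) is consistent if \(\ln p=o(\ln^2n)\) and \(p_0=O(n^\alpha)\), \(\alpha<1\). We ask how far this can be improved. Let \(m\) be the order of the first moment in which the standardized error differs from a normal variable. If the errors are strictly subgaussian and satisfy a separation condition, as Rademacher and uniform errors do, then mBIC is consistent for all designs up to \(\ln p\asymp(n/p_0)^{1-2/m}(\ln n)^{2/m}\), and no further. For such errors we find the exact constant when one superfluous predictor is allowed and when \(p_0=n^{1-o(1)}\). Far beyond the boundary we find the exact second term of the minimal penalty. The counterexamples exist for every non-normal subgaussian law and apply also to mBIC2. As a consequence, the normal law is the only subgaussian law for which \(p_0\ln p=o(n)\) suffices for the consistency of mBIC.
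\end{abstract}

\section{Introduction}
When there are more predictors than observations, some irrelevant ones fit the noise well, and a selection criterion has to charge enough to reject them. The criterion mBIC of Bogdan et al.\ \cite{mbic} charges \(2\ln p+\ln n\) per predictor, and mBIC2 \cite{mbic2} slightly less. The leading term \(2\ln p\) is just what the best of \(p\) unrelated predictors gains from gaussian noise. When \(\ln p\) is much larger than \(\ln n\), consistency is therefore decided by terms of lower order.

Most consistency theorems avoid these terms by leaving a margin. Luo and Chen \cite{ebic} treat the related criterion EBIC \cite{ebic2} for gaussian errors, with a multiplier above a critical value. Kim et al.\ \cite{kim} treat subgaussian errors with penalties of larger order than \(\ln p\). The closest work is that of Szulc \cite{szulc}. For \(b\)-subgaussian errors with variance \(\sigma^2\), he shows that the penalty \(2\gamma\ln p+\ln n\) with \(\gamma>b^2/\sigma^2\) is consistent whenever \(p_0\ln p=o(n)\). For mBIC itself and strictly subgaussian errors (\(b=\sigma\)), such as the Rademacher errors of his simulations, his Theorem 5 needs \(\ln p=o(\ln^2n)\). Even for gaussian errors, the assumptions of his Theorem 1 force \(p_0\ln^2p=o(n\ln n)\).

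In this paper we locate the boundary in the same setting, for strictly subgaussian errors with the separation property of Bobkov et al.\ \cite{bcg}. It lies at
\begin{equation*}
\ln p\asymp(n/p_0)^{1-2/m}(\ln n)^{2/m},
\end{equation*}
where \(m\) is the order of the first moment of the standardized error that is not gaussian. For example, take Rademacher errors, one true predictor and models of size at most two. If \(\ln p\sim x\sqrt{n\ln n}\), then mBIC is consistent for all identifiable designs when \(x<\sqrt{9/8}\), and fails for some when \(x>\sqrt{9/8}\). For gaussian errors it is consistent up to \(\ln p=o(n)\). Thus errors with lighter tails than the normal are worse for mBIC than normal errors.

The explanation comes from lossy compression. The irrelevant columns form a codebook for the noise, as in sparse regression codes \cite{sparc}, and the penalty \(2\ln p\) corresponds to the gaussian rate-distortion function. Every other source with the same variance is easier to compress \cite{berger}, so a suitable design fits it better. We have to measure this advantage at rates tending to zero, with an error \(o(\ln n)\) per predictor near the boundary. As a by-product we obtain the first non-gaussian term of the rate-distortion function at low rates, again under the separation property. Wang and G\"und\"uz \cite{wang} recently expressed the first-order term, for gaussian mixtures, through the subgaussian constant. That constant does not distinguish the laws considered here from the normal law.

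Several of our tools are classical. Random coding with a logarithmic correction goes back to Zhang et al.\ \cite{zyw}, and the dual description of the rate-distortion function can be found in \cite{berger,csiszar}. Tilting by a linear and a quadratic term is standard for self-normalized sums \cite{shao}. Hermite expansions and Gauss quadrature were used for the gaussian channel by Wu and Verd\'u \cite{wu}.

\section{mBIC and mBIC2}
We observe
\begin{equation*}
Y=X\beta+\e,
\end{equation*}
where \(X\) is a deterministic \(n\times p\) matrix and \(\e_1,\ldots,\e_n\) are independent with a law \(F\) that does not depend on \(n\). Throughout, \(F\) is subgaussian, that is \(\E e^{t\e_1}\leq e^{b^2t^2/2}\) for some \(b\) and all \(t\). The selected model does not depend on the scale of \(Y\), so we take \(\E\e_1^2=1\).

For \(s\subset\{1,\ldots,p\}\), let \(H(s)\) be the orthogonal projection on the span of the columns with indexes in \(s\), and let \(\RSS(s)=\|Y-H(s)Y\|^2\). If the model has an intercept, the column of ones is added to every span. The proofs cover both versions. As in \cite{szulc}, we minimize
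\begin{align*}
\mBIC(s)&=n\ln\RSS(s)+|s|(2\ln p+\ln n),\\
\mBIK(s)&=\mBIC(s)-2\ln(|s|!).
\end{align*}
To find how large a penalty is needed when mBIC fails, we also consider
\begin{equation*}
\mBIC^a(s)=n\ln\RSS(s)+|s|(2\ln p+a_n),\qquad \ln n\leq a_n\leq\ln p.
\end{equation*}
The choice \(a_n=\ln n\) gives mBIC.

\section{Consistency}
Let \(s_0=\{j\colon\beta_j\neq0\}\) and \(p_0=|s_0|\). We compare models of size at most \(K=\lfloor kp_0\rfloor\), where \(k>1\) is fixed. A criterion is \textit{consistent} if, with probability going to one, \(s_0\) is its unique minimizer among these models.

\subsection{Notations and basic assumptions}
Let \(J=K-p_0\) be the number of predictors that may be added to the true model. We assume
\begin{equation}\label{basic}
p\geq n,\qquad J\geq1,\qquad p_0\ln p=o(n).
\end{equation}
Then \(J\asymp p_0\). Put \(\mu=\E Y\) and \(\Delta(s)=\|\mu-H(s)\mu\|^2\). The identifiability condition of \cite{ebic,szulc} is
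\begin{equation}\label{ident}
\min\left\{\frac{\Delta(s)}{p_0\ln p}\colon s_0\not\subset s,\ |s|\leq K\right\}\rightarrow\infty.
\end{equation}

\begin{definition}
Fix \(F\), \(k\) and the sequences \(p\), \(p_0\). A criterion is \emph{consistent for all designs} if it is consistent for every sequence \((X,\beta)\) satisfying (\ref{ident}). It \emph{fails} if for some such sequence, with probability going to one, a model of size at most \(K\) has a smaller value of the criterion than \(s_0\).
\end{definition}

The letters \(A\) and \(c\) denote positive constants that may change from line to line. They may depend on \(F\), \(k\) and fixed auxiliary choices, but not on \(n\), \(X\) or the parameter \(r\) used below. By \(G\) we denote a standard normal variable.

The first lemma reduces consistency to a bound on correlations between the noise and fixed directions.

\begin{lemma}\label{reduction}
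Assume (\ref{basic}) and (\ref{ident}). For any of the above criteria and \(1\leq j\leq J\), let \(\pi_j\) be the difference between the penalties for sizes \(p_0+j\) and \(p_0\), and let \(r_j^2=(1-2/\ln p)(1-e^{-\pi_j/n})\). For large \(n\),
\begin{equation}\label{rj}
\tfrac12j\ln p\leq nr_j^2\leq\pi_j\leq3j\ln p,\qquad(1-r_j^2)^{n/2}\leq e^{-\pi_j/2+6j}.
\end{equation}
There are deterministic sets \(U_j\) of unit vectors, with \(|U_1|\leq2p\) and \(|U_j|\leq p^j(9\ln p)^{j/2}/j!\), such that the following holds with probability going to one: \(s_0\) is the unique minimizer unless \(u^T\e\geq r_j\|\e\|\) for some \(j\leq J\) and \(u\in U_j\).
\end{lemma}

\begin{proof}
Since \(K\leq n\leq p\), each predictor adds between \(\ln p\) and \(3\ln p\) to the penalty. In particular \(\pi_j/n\rightarrow0\) uniformly in \(j\). This gives (\ref{rj}), the last part because
\begin{equation*}
1-r_j^2=e^{-\pi_j/n}\left(1+\frac{2(e^{\pi_j/n}-1)}{\ln p}\right)\leq e^{-\pi_j/n+12j/n}.
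\end{equation*}

First let \(s_0\not\subset s\), and put \(s'=s\cup s_0\). For a projection \(\Pi\) of rank \(q\), a \(1/2\)-net of the unit sphere in its range gives \(\p(\|\Pi\e\|\geq t)\leq5^qe^{-ct^2}\). Hence, with probability going to one, \(\|H(s')\e\|^2\leq T=Ap_0\ln p\) for all \(|s|\leq K\). By (\ref{ident}), for large \(n\),
\begin{align*}
\RSS(s)-\RSS(s_0)&=\|[H(s')-H(s)]Y\|^2-\|[H(s')-H(s_0)]\e\|^2\\
&\geq\left(\sqrt{\Delta(s)}-\sqrt T\right)^2-T\geq\Delta(s)/2.
\end{align*}
With probability going to one also \(\RSS(s_0)\leq2n\), and then
\begin{equation*}
n\ln\frac{\RSS(s)}{\RSS(s_0)}\geq\min\{\Delta(s)/8,\,n/2\}>3p_0\ln p.
\end{equation*}
This exceeds the whole penalty of \(s_0\), so all such models are rejected.

Now let \(s_0\subset s\), \(|s|=p_0+j\) and \(\Pi=H(s)-H(s_0)\). Put \(\theta=(\ln p)^{-1/2}\). Since \(\E\|H(s_0)\e\|^2\leq p_0+1=o(n\theta^2)\), we have \(\RSS(s_0)\geq(1-\theta^2)\|\e\|^2>0\) with probability going to one. If \(s\) is at least as good as \(s_0\), then
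\begin{equation*}
\|\Pi\e\|^2\geq(1-e^{-\pi_j/n})(1-\theta^2)\|\e\|^2.
\end{equation*}
The unit sphere in the range of \(\Pi\) has a \(\theta\)-net with at most \((3/\theta)^j\) points, and at most two points if \(j=1\). A point \(u\) of this net satisfies \(u^T\e\geq(1-\theta^2/2)\|\Pi\e\|\geq r_j\|\e\|\). We take for \(U_j\) the union of the nets over \(s\).
\end{proof}

\subsection{Gaussian error}
The gaussian case is simple and serves as a reference point. The additional restrictions in \cite[Theorem 1]{szulc} disappear when one uses the exact law of the correlation.

\begin{theorem}\label{gauss}
If \(F\) is normal and (\ref{basic}) holds, then mBIC is consistent for all designs.
\end{theorem}

\begin{proof}
For a unit vector \(u\), the density of \(u^T\e/\|\e\|\) is proportional to \((1-t^2)^{(n-3)/2}\). The substitution \(1-t^2=(1-r^2)(1-v^2)\), for which \(dt\leq(1-r^2)\,dv\), gives
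\begin{equation}\label{cap}
\p(u^T\e\geq r\|\e\|)\leq(1-r^2)^{(n-1)/2}.
\end{equation}
By Lemma \ref{reduction} and the Bonferroni inequality, the probability of an error is at most \(o(1)+2\sum_{j\geq1}(9e^{12}\ln p/n)^{j/2}\), which goes to zero.
\end{proof}

\subsection{Subgaussian error}
From now on \(F\) is not normal. Since the normal law is determined by its moments, there is a smallest \(m\geq3\) with
\begin{equation*}
\kappa=\E\e_1^m-\E G^m\neq0.
\end{equation*}
The number \(\kappa\) is the \(m\)-th cumulant of \(F\). Put \(d=m/2\) and
\begin{equation}\label{tau}
\tau_n=4\ln p\left(\frac{2J\ln p}{n}\right)^{d-1}.
\end{equation}
This will be the order of the additional gain per false predictor. By (\ref{basic}), \(\tau_n=o(\ln p)\).

Let \(\He_l\) be the Hermite polynomials, defined by \(e^{tx-t^2/2}=\sum_l\He_l(x)t^l/l!\). Polynomials of degree below \(m\) have the same mean under \(F\) as under the normal law. Hence \(\E\He_l(\e_1)\He_{l'}(\e_1)=l!\,1_{\{l=l'\}}\) for \(l+l'<m\), and \(\E\He_m(\e_1)=\kappa\). For even \(m\) put \(V=\E\He_d(\e_1)^2=d!+\kappa\geq0\).

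\begin{definition}
A random variable \(Z\) is \emph{admissible} if it takes finitely many values and \(\E\He_l(Z)=0\) for \(1\leq l<\max\{3,d\}\). Put
\begin{equation*}
\Phi(Z)=\frac{\kappa}{m!}\E\He_m(Z)-\frac V2\left(\frac{\E\He_d(Z)}{d!}\right)^2,\qquad C_F=\sup_{Z\text{ admissible}}\Phi(Z),
\end{equation*}
where the second term of \(\Phi\) is omitted for odd \(m\).
\end{definition}

The law of \(Z\) will be the law of the entries of the design. We need three facts, the last two of them classical.

\begin{fact}\label{interior}
For every \(q\), the vectors \((\E\He_1(Z),\ldots,\E\He_q(Z))\), where \(Z\) takes finitely many values, cover a neighbourhood of zero. In particular, \(0<C_F\leq\infty\).
\end{fact}

\begin{proof}
These vectors form a convex set. If zero were not an interior point, a non-zero combination of \(\He_1,\ldots,\He_q\) would be non-negative on \(\mathbb R\), although its gaussian mean is zero. For the last claim take \(q=m\) and a vector whose only non-zero coordinate is the last one, with the sign of \(\kappa\).
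\end{proof}

\begin{fact}[Mehler's formula]\label{mehler}
For \(|r|<1\), let
\begin{equation*}
L_r(x,y)=\frac1{\sqrt{1-r^2}}\exp\left(\frac{x^2}2-\frac{(x-y)^2}{2(1-r^2)}\right).
\end{equation*}
Then \(L_r(x,rz)=\sum_{l\geq0}r^l\He_l(x)\He_l(z)/l!\).
\end{fact}

\begin{fact}[Berry--Esseen inequality]\label{be}
Suppose that the variances of independent variables sum to \(v\) and their third absolute central moments sum to \(w\). Then the distribution function of their sum differs from the normal one with the same mean and variance by at most \(wv^{-3/2}\).
\end{fact}

Fix an admissible \(Z\). For \(0<r\leq1/2\) put
\begin{equation*}
f_r(x)=\E L_r(x,rZ),\qquad\iota_r(x,z)=\ln\frac{L_r(x,rz)}{f_r(x)}.
\end{equation*}
Let \(\nu_x\) be the law with density \(e^{\iota_r(x,\cdot)}\) with respect to the law of \(Z\). Let \(v_1(x)\), \(v_2(x)\), \(v_3(x)\) be the mean, the variance and the third absolute central moment of \(\iota_r(x,\cdot)\) under \(\nu_x\), and let \(I_r=\E v_1(\e_1)\).

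\begin{lemma}\label{expansion}
For all \(x\) and all values \(z\) of \(Z\),
\begin{equation}\label{iota}
|\iota_r(x,z)|\leq Ar(1+|x|),\qquad|\E\iota_r(x,Z)|+|v_1(x)|\leq Ar^2(1+|x|)^2.
\end{equation}
The function \(I_r\) is continuous. As \(r\rightarrow0\), we have \(\E v_2(\e_1)\sim r^2\) and
\begin{gather}
\E\ln f_r(\e_1)=\Phi(Z)r^m+O(r^{m+1}),\qquad\E\ln^2f_r(\e_1)=O(r^m),\label{lnf}\\
I_r=-\tfrac12\ln(1-r^2)+O\left(r^{\max\{3,d\}}\right).\label{Ir}
\end{gather}
\end{lemma}

\begin{proof}
Put \(\xi(z)=(xz-rz^2/2)/(1-r^2)\) and \(\Lambda(t)=\ln\E e^{t\xi(Z)}\). Then \(\iota_r=r\xi-\Lambda(r)\) and \(|\xi|\leq A(1+|x|)\), so \(|\Lambda'|\leq A(1+|x|)\) and \(0\leq\Lambda''\leq A(1+|x|)^2\). Since \(\E\iota_r(x,Z)=r\Lambda'(0)-\Lambda(r)\) and \(v_1=r\Lambda'(r)-\Lambda(r)\), we get (\ref{iota}). Also \(v_2(x)/r^2=\Lambda''(r)\rightarrow x^2\), and dominated convergence gives \(\E v_2(\e_1)\sim r^2\).

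The function \(\ln L_r(x,rz)\) and each of its derivatives in \(r\) are \(O(1+x^2)\). Differentiating a \(\nu_x\)-mean in \(r\) adds a covariance with \(\partial_r\ln L_r(x,rz)\). Hence each derivative in \(r\) of \(\ln f_r(x)\) and of \(v_1(x)\) is bounded by a polynomial in \(x\), uniformly in \(r\leq1/2\). Their Taylor expansions, with remainders, can therefore be integrated with respect to \(F\).

By Fact \ref{mehler},
\begin{equation*}
f_r(x)-1=\sum_{l\geq d}\frac{r^l}{l!}\He_l(x)\,\E\He_l(Z).
\end{equation*}
So the expansion of \(\ln f_r\) has no terms of order below \(d\), and up to order \(m\) it agrees with that of \((f_r-1)-(f_r-1)^2/2\). Taking means gives (\ref{lnf}).

Finally, \(v_1=\E[L\ln L]/f_r-\ln f_r\), where \(L=L_r(x,rZ)\). The coefficients of \(r^l\) in \(L\) and \(L\ln L\) are polynomials in \(Z\) of degree at most \(l\). For \(l<\max\{3,d\}\), their means do not change when \(Z\) is replaced by \(G\). In that case \(f_r=1\), \(\nu_x=\mathcal N(rx,1-r^2)\) and \(v_1(x)=-\frac12\ln(1-r^2)+r^2(x^2-1)/2\). This proves (\ref{Ir}).
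\end{proof}

\begin{theorem}\label{lower}
Let \(F\) be subgaussian and not normal, let (\ref{basic}) hold and let \(0<C<C_F\). If for large \(n\)
\begin{equation*}
C\tau_n\geq a_n+2\ln J+\ln\ln p,
\end{equation*}
then \(\mBIC^a\) fails. If for large \(n\) we have \(C\tau_n\geq\ln n+\ln\ln p\), then mBIC2 fails.
\end{theorem}

\begin{proof}
In both cases \(\ln n=O(\tau_n)\), so \(\ln n=o(\ln p)\). Choose an admissible \(Z\) with \(\Phi(Z)>C\) and put
\begin{equation*}
N=\left\lfloor\frac{n-p_0-1}J\right\rfloor,\qquad M=\left\lfloor\frac{p-p_0}J\right\rfloor.
\end{equation*}
Divide the rows into \(J\) blocks of size \(N\), \(p_0\) special rows, and between \(1\) and \(J\) remaining rows. Each true predictor equals \(\sqrt n\) in its own special row and zero elsewhere, and has coefficient \(1\). Each block receives \(M\) false predictors, which vanish outside it. Their entries inside the block are independent copies of \(Z\), independent of \(\e\). Any columns left over are generated like those of the first block.

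Suppose that \(s\) misses a true predictor. Every vector in the range of \(H(s)\) then takes the same value in the corresponding special row and in a remaining row, while the values of \(\mu\) there differ by \(\sqrt n\). So \(\Delta(s)\geq n/2\), and (\ref{ident}) holds for every realization of \(X\).

We will find a random model \(s\supset s_0\) of size \(K\) with
\begin{equation}\label{gain}
\frac nJ\ln\frac{\RSS(s_0)}{\RSS(s)}\geq2\ln p-2\ln J-\ln\ln p+(\Phi(Z)+o_p(1))\tau_n.
\end{equation}
This is enough. The penalty per added predictor is \(2\ln p+a_n\) for \(\mBIC^a\). For mBIC2 it is at most \(2\ln p+\ln n-2\ln p_0\), and \(\ln p_0=\ln J+O(1)\). Hence \(s\) beats \(s_0\) with probability going to one under the joint law of \((X,\e)\). For each \(n\) we then fix a realization of \(X\) for which the conditional probability is at least as large.

\begin{center} * * * \end{center}

We first study one block. Since \(\ln M/N\rightarrow0\), by (\ref{Ir}) we can choose \(r\rightarrow0\) such that \(NI_r=\ln M\). Then
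\begin{equation}\label{scales}
Nr^2\sim2\ln M\sim2\ln p,\qquad2JNr^m\sim2nr^m\sim J\tau_n\rightarrow\infty.
\end{equation}
For a column with entries \(Z_i\) put \(W=\sum_i\iota_r(\e_i,Z_i)\), where the sum runs over the block. Let \(W^*\) be the largest of these \(M\) values. Call the block \textit{good} if
\begin{equation*}
\Big|\sum_iv_1(\e_i)-\ln M\Big|\leq\sqrt Nr,\qquad\frac{Nr^2}2\leq\sum_iv_2(\e_i)\leq2Nr^2,\qquad\sum_iv_3(\e_i)\leq ANr^3,
\end{equation*}
with \(A\) large enough. By (\ref{iota}), every moment of \(v_1(\e_i)/r^2\), \(v_2(\e_i)/r^2\) and \(v_3(\e_i)/r^3\) is bounded uniformly in \(r\). Their centred sums thus have moments of order \(2m\) equal to \(O(N^m)\). By Markov's inequality, the block is good except with probability \(O(r^{2m}+N^{-m})=O(r^{2m})\).

Put \(t=\ln M-\frac12\ln\ln M-\sqrt{\ln n}\) and condition on the errors in a good block. If the entries \(Z_i\) are drawn from \(\nu_{\e_i}\) instead, then \(W\) has variance of order \(\ln M\) and mean \(t+O(\sqrt{\ln M})\). The error in Fact \ref{be} is \(O(N^{-1/2})=o((\ln M)^{-1/2})\). Under this law, \(t<W\leq t+1\) therefore has probability at least \(c/\sqrt{\ln M}\). The density of this law with respect to the original one is \(e^W\), so
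\begin{equation*}
\p(W>t\mid\e)\geq\frac{ce^{-t}}{\sqrt{\ln M}}=\frac{ce^{\sqrt{\ln n}}}M.
\end{equation*}
The \(M\) columns are independent given \(\e\), and \(r^2\geq1/n\). Hence
\begin{equation*}
\p(W^*\leq t)\leq O(r^{2m})+\exp\left(-ce^{\sqrt{\ln n}}\right)=O(r^{2m}).
\end{equation*}
By (\ref{iota}), a single column has \(\E W^2=O(Nr^2+N^2r^4)=O(N^2r^4)\). The Cauchy--Schwarz inequality now gives
\begin{equation}\label{deficit}
\E(t-W^*)_+\leq\E\left[(|t|+|W|)1_{\{W^*\leq t\}}\right]=O(Nr^{m+2})=o(\tau_n).
\end{equation}

\begin{center} * * * \end{center}

Let \(s\) consist of \(s_0\) and a column attaining \(W^*\) in each block. Let \(y\) be \(r\) times the sum of these \(J\) columns. Put \(S=\sum_i\ln L_r(\e_i,y_i)\), where the sum runs over all blocks. Then \(S\) is the sum of the \(J\) values \(W^*\) and of \(\sum_i\ln f_r(\e_i)\). By (\ref{deficit}), (\ref{lnf}), (\ref{scales}) and Chebyshev's inequality, \(2S\geq S_0\), where
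\begin{equation*}
S_0=2J\ln M-J\ln\ln M+(\Phi(Z)+o_p(1))J\tau_n.
\end{equation*}

Put \(D=1-r^2\), \(S_1=-JN\ln D\), \(R_0=\RSS(s_0)\) and \(R_1=\|\e-y\|^2\geq\RSS(s)\). We have \(R_0=\|\e\|^2-O_p(J)\), and only \(O(J)\) rows lie outside the blocks. The definition of \(L_r\) thus gives
\begin{equation*}
R_0-R_1/D=2S-S_1-O_p(J).
\end{equation*}
The inequality \(-\ln x\geq-\ln D+1-x/D\), with \(x=R_1/R_0\), yields
\begin{equation*}
n\ln\frac{\RSS(s_0)}{\RSS(s)}\geq S_1+\frac n{R_0}\left(S_0-S_1-O_p(J)\right).
\end{equation*}
By (\ref{Ir}) and the choice of \(r\), \(S_0-S_1=O_p(nr^d)\). Also \(n/R_0=1+O_p(n^{-1/2}+J/n)\). So the right side equals \(S_0+O_p(\sqrt nr^d+J)\), which is \(S_0+o_p(J\tau_n)\) by (\ref{scales}). Since \(\ln M=\ln p-\ln J+o(1)\) and \(M\leq p\), we obtain (\ref{gain}).
\end{proof}

\begin{corollary}
Let \(F\) be subgaussian. Then mBIC is consistent for all designs and all sequences satisfying (\ref{basic}) if and only if \(F\) is normal.
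\end{corollary}

\begin{proof}
One direction is Theorem \ref{gauss}. For the other, take \(p_0\sim n^{1/3}\) and \(\ln p\sim n^{2/3}/\ln n\). Then \(\tau_n\asymp n^{2/3}(\ln n)^{-d}\) and Theorem \ref{lower} applies.
\end{proof}

\subsection{Strictly subgaussian error}
We now show that, under the following condition, no design gives a larger constant than \(C_F\). Put \(\Psi(t)=e^{-t^2/2}\E e^{t\e_1}\).

\textbf{Separation condition.} For every \(\delta>0\) there is \(c>0\) such that
\begin{equation}\label{sep}
\Psi(t)\leq e^{-ct^2}\quad\text{for }|t|\geq\delta.
\end{equation}
This is the separation property of \cite{bcg}. It is proved there for every centred, non-normal subgaussian law whose characteristic function has only real zeros. That class contains the Rademacher and uniform laws. The condition also holds for every bounded law with \(\Psi(t)<1\) for \(t\neq0\), since then \(t^{-2}\ln\Psi(t)\rightarrow-1/2\) as \(|t|\rightarrow\infty\). Because \(\Psi(t)=1+\kappa t^m/m!+O(|t|^{m+1})\), condition (\ref{sep}) forces \(m\) to be even and \(\kappa\) to be negative.

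We prove three lemmas. The first is a dual description of \(C_F\), the second uses it for one observation, and the third is the counterpart of (\ref{cap}).

\begin{lemma}\label{dual}
Assume (\ref{sep}). Then \(C_F<\infty\), and there are real \(b_1,\ldots,b_d\) and \(\lambda\geq0\) such that the polynomial
\begin{equation*}
Q(z)=\frac\kappa{m!}\He_m(z)-\sum_{l=1}^{d-1}b_l\He_l(z)-\frac{b_dV}{d!}\He_d(z)+\frac{b_d^2V}2
\end{equation*}
satisfies \(Q(z)\leq C_F+\lambda\He_2(z)\) for all \(z\). If \(m=4\), then \(C_F=|\kappa|/12\), and the supremum is attained by a Rademacher variable.
\end{lemma}

\begin{proof}
For \(m=4\) everything follows from \(\He_4=\He_2^2-4\He_2-2\), with \(b_1=b_2=0\) and \(\lambda=|\kappa|/6\).

Let \(m\geq6\). For \(u\in\mathbb R^d\), let \(g(u)\) be the supremum of \(\kappa\E\He_m(Z)/m!-Vt^2/2\) over real \(t\) and variables \(Z\) with finitely many values such that
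\begin{equation*}
\E\He_l(Z)=u_l\quad(1\leq l<d),\qquad\E\He_d(Z)/d!-t=u_d.
\end{equation*}
Mixing the laws of \(Z\) and averaging \(t\) shows that \(g\) is concave. It is bounded above because \(\kappa\He_m\) is, and it is finite near zero by Fact \ref{interior}. Moreover \(g(0)=C_F\). Let \((b_1,\ldots,b_{d-1},b')\) be a supergradient of \(g\) at zero. Taking \(Z\) equal to a constant \(z\), we get for all \(z\) and \(t\)
\begin{equation*}
\frac\kappa{m!}\He_m(z)-\sum_{l=1}^{d-1}b_l\He_l(z)-\frac{b'}{d!}\He_d(z)+b't-\frac{Vt^2}2\leq C_F.
\end{equation*}
If \(V=0\), this forces \(b'=0\). So in every case \(b'=b_dV\) for some \(b_d\). The choice \(t=b_d\) gives the claim with \(\lambda=0\).
\end{proof}

With these coefficients, define
\begin{equation*}
h_r=\sum_{l=1}^db_lr^{m-l}\He_l,\qquad w_r=1-h_r+\frac{h_r^2}2,\qquad\psi_r(y)=\E\left[L_r(\e_1,y)w_r(\e_1)\right].
\end{equation*}
We have \(w_r\geq1/2\). Together with Taylor's formula, this gives
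\begin{equation}\label{lnw}
\ln w_r\geq-h_r-A|h_r|^3.
\end{equation}

\begin{lemma}\label{single}
Assume (\ref{sep}). For every \(\eta>0\) there are \(\delta\in(0,1]\) and \(c>0\) such that, for all sufficiently small \(r>0\) and all \(y\in\mathbb R\),
\begin{equation*}
\ln\psi_r(y)\leq r^m\left(C_F+\eta+\lambda\He_2(y/r)\right)-cy^21_{\{|y|>\delta\}}.
\end{equation*}
\end{lemma}

\begin{proof}
We use the bound
\begin{equation}\label{Lbound}
L_r(x,y)\leq(1-r^2)^{-1/2}e^{xy-y^2/2}.
\end{equation}
For \(|y|\leq1\) and \(r\leq1/2\), each partial derivative of \(L_r(x,y)\) in \((y,r)\) is \(L_r\) times a polynomial in \(x\) with bounded coefficients. It is thus \(O(e^{2|x|})\), so Taylor's formula in \((y,r)\) can be integrated with respect to \(F\). Put \(z=y/r\) and \(\rho=|y|+r\). By Fact \ref{mehler}, the homogeneous term of degree \(l\) is \(r^l\He_l(x)\He_l(z)/l!\). Writing \(L=L_r(\e_1,y)\), we obtain
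\begin{align*}
\E L&=1+\kappa r^m\He_m(z)/m!+O(\rho^{m+1}),\\
\E[L\He_l(\e_1)]&=r^l\He_l(z)+O(\rho^{l+1})\qquad(1\leq l<d),\\
\E[L\He_d(\e_1)]&=Vr^d\He_d(z)/d!+O(\rho^{d+1}),\\
\E[Lh_r(\e_1)^2]&=b_d^2Vr^m+O(\rho^{m+1}).
\end{align*}
Since \(\rho^m=r^m(1+|z|)^m\), it follows that
\begin{equation*}
\psi_r(y)\leq1+r^m\left(Q(z)+A\rho(1+|z|)^m\right).
\end{equation*}
By Lemma \ref{dual}, the polynomial \(C_F+\eta+\lambda\He_2-Q\) is positive on \(\mathbb R\). It has degree \(m\), so it is at least \(c(1+|z|)^m\). This proves the claim for \(|y|\leq\delta\) and \(r\leq\delta\), if \(\delta\) is small enough.

For this \(\delta\), choose \(c\) such that \(\Psi(t)\leq e^{-2ct^2}\) for \(|t|\geq\delta\). We have \(w_r(x)\leq1+Ar(e^x+e^{-x})\), and for all \(y\)
\begin{equation*}
\E e^{y\e_1-y^2/2\pm\e_1}=e^{1/2\pm y}\Psi(y\pm1)\leq Ae^{-cy^2}.
\end{equation*}
For \(|y|>\delta\) and small \(r\), inequality (\ref{Lbound}) now gives
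\begin{equation*}
\psi_r(y)\leq(1-r^2)^{-1/2}\left(e^{-c\delta^2}+Ar\right)e^{-cy^2}\leq e^{-cy^2}.
\end{equation*}
Here \(\He_2(y/r)\geq0\), so the claim holds in this range as well.
\end{proof}

For \(B\geq1\), let \(\Omega_B\) be the event on which
\begin{equation*}
\Big|\sum_{i=1}^n\He_l(\e_i)\Big|\leq B\sqrt n\quad(1\leq l\leq d),\qquad\sum_{i=1}^n(1+|\e_i|)^{3d}\leq Bn.
\end{equation*}
By Markov's inequality, its complement has probability \(O(1/B)\), uniformly in \(n\). The event depends neither on the direction nor on \(r\), so we pay for it only once in the Bonferroni inequality.

\begin{lemma}\label{tail}
Assume (\ref{sep}). For every \(\eta>0\) and \(B\geq1\) there are \(A\) and \(r_0>0\) such that, for all \(n\), all unit vectors \(u\in\mathbb R^n\) and \(0<r\leq r_0\),
\begin{equation*}
\p\left(u^T\e\geq r\|\e\|,\ \Omega_B\right)\leq\frac A{r\sqrt n}(1-r^2)^{n/2}\exp\left((C_F+2\eta)nr^m\right).
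\end{equation*}
\end{lemma}

\begin{proof}
Put \(y=r\sqrt n\,u\), so that \(\sum_i\He_2(y_i/r)=0\). We have \(\prod_iL_r(\e_i,y_i)=(1-r^2)^{-n/2}e^S\), where
\begin{equation*}
S=\sum_{i=1}^n\frac{2\e_iy_i-y_i^2-r^2\e_i^2}{2(1-r^2)}.
\end{equation*}
On \(\Omega_B\) we have \(|\|\e\|-\sqrt n|\leq B\). So on the event in question, for small \(r\),
\begin{equation*}
S\geq-\frac{r^2(\|\e\|-\sqrt n)^2}{2(1-r^2)}\geq-1,
\end{equation*}
and, by (\ref{lnw}),
\begin{equation*}
\sum_i\ln w_r(\e_i)\geq-A\left(\sqrt nr^d+nr^{3d}\right)\geq-\eta nr^m-A.
\end{equation*}
Let \(\widetilde{\mathrm P}\) have density \(\prod_iL_r(\e_i,y_i)w_r(\e_i)/\psi_r(y_i)\) with respect to \(\p\). We change the measure, apply Lemma \ref{single}, and split \([-1,\infty)\) into unit intervals. The probability in question is then at most
\begin{equation*}
A(1-r^2)^{n/2}e^{(C_F+2\eta)nr^m}\cdot\exp\Big(-c\sum_{|y_i|>\delta}y_i^2\Big)\cdot\sup_t\widetilde{\mathrm P}(t\leq S\leq t+1).
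\end{equation*}

If \(\sum_{|y_i|>\delta}y_i^2\geq nr^2/2\), the middle factor is at most \(A/(r\sqrt n)\), and we are done. Otherwise \(\sum_{|y_i|\leq\delta}y_i^2\geq nr^2/2\). Under \(\widetilde{\mathrm P}\) the errors are independent. When \(|y_i|\leq\delta\), the density of \(\e_i\) with respect to \(F\) lies between \(ce^{-Ax^2}\) and \(Ae^{2|x|}\). So its variance is bounded away from zero and its sixth moment is bounded. The \(i\)-th term of \(S\) therefore has variance at least \(cy_i^2-Ar^4\) and third absolute central moment at most \(A(|y_i|^3+r^6)\).

Over these indexes, the variances sum to at least \(cnr^2\) for small \(r\), and the third moments sum to at most \(Anr^2\). Conditioning on the other errors and using Fact \ref{be}, we see that the last factor is at most \(A/(r\sqrt n)\).
\end{proof}

Put \(e_n=\ln\ln p\) if \(J\geq2\), and \(e_n=-\ln\ln p\) if \(J=1\).

\begin{theorem}\label{upper}
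Assume (\ref{basic}) and (\ref{sep}), and let \(C>C_F\). If for large \(n\)
\begin{equation*}
C\tau_n\leq a_n+2\ln J-e_n,
\end{equation*}
then \(\mBIC^a\) is consistent for all designs. If \(C\tau_n\leq\ln n-e_n\) for large \(n\), and \(p_0^2\ln p=O(n^\alpha)\) for some \(\alpha<1\), then mBIC2 is consistent for all designs.
\end{theorem}

\begin{proof}
For mBIC2 put \(a_n=\ln n\). Choose \(\eta,\theta>0\) with \(C_F+2\eta=(1-\theta)C\). By Lemma \ref{reduction}, it is enough to show that for every fixed \(B\)
\begin{equation}\label{union}
\sum_{j=1}^J\sum_{u\in U_j}\p\left(u^T\e\geq r_j\|\e\|,\ \Omega_B\right)\rightarrow0,
\end{equation}
since we may then let \(B\rightarrow\infty\).

By (\ref{rj}), \(\max_jr_j\rightarrow0\), so Lemma \ref{tail} applies. The bounds on \(|U_j|\) give, both for \(J=1\) and for \(J\geq2\),
\begin{equation*}
\frac{|U_j|}{r_j\sqrt n}\leq\left(\frac{Ap}j\right)^je^{je_n/2}.
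\end{equation*}
Since \(nr_j^2\leq j(2\ln p+a_n)\), \(d\geq2\) and \(\tau_n=o(\ln p)\), we also have
\begin{equation*}
\frac{2nr_j^m}j\leq\tau_n\left(\frac jJ\right)^{d-1}\left(1+\frac{a_n}{2\ln p}\right)^d\leq\frac jJ\tau_n+o(a_n).
\end{equation*}
Hence the \(j\)-th term of (\ref{union}) is at most \(\exp(jE_j/2)\), where
\begin{equation*}
E_j=2\ln p-\frac{\pi_j}j-2\ln j+e_n+(1-\theta)C\tau_n\frac jJ+o(a_n)
\end{equation*}
and \(o(a_n)\) does not depend on \(j\). It remains to show that \(\max_jE_j\rightarrow-\infty\). Put \(g_n=a_n-e_n\).

Consider \(\mBIC^a\). The assumption gives \(\tau_n=O(a_n)\), so \((\ln p)^d=O(n^{d-1}a_n)\). Thus \(\ln\ln p\leq(1-1/d)\ln n+o(a_n)\), and \(g_n\geq a_n/(2d)\) for large \(n\). When \(g_n\geq2\), the function \((g_n+2\ln j)/j\) decreases in \(j\geq1\). So \(C\tau_nj/J\leq g_n+2\ln j\), and
\begin{equation*}
E_j\leq-\theta(g_n+2\ln j)+o(a_n)\leq-\frac{\theta a_n}{2d}+o(a_n).
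\end{equation*}

Consider mBIC2. Here \(\pi_j/j\geq2\ln p+\ln n-2\ln K\), so
\begin{equation*}
E_j\leq-g_n+2\ln\frac Kj+(1-\theta)g_n\frac jJ+o(\ln n).
\end{equation*}
The assumption on \(p_0\) gives \(g_n-2\ln K\geq(1-\alpha)\ln n-O(1)\). If \(j\geq J/\ln n\), then \(\ln(K/j)=o(\ln n)\) and \(E_j\leq-\theta g_n+o(\ln n)\). If \(j<J/\ln n\), then \(g_nj/J=O(1)\) and \(E_j\leq-(1-\alpha)\ln n+o(\ln n)\).
\end{proof}

Theorems \ref{lower} and \ref{upper} together describe the boundary. Put
\begin{equation*}
\ell_n=(n/J)^{1-2/m}(\ln n)^{2/m}.
\end{equation*}

\begin{corollary}\label{boundary}
Assume (\ref{basic}) and (\ref{sep}).
\begin{enumerate}
\item[(a)] There are constants \(0<c_1<c_2\), depending only on \(F\), such that mBIC is consistent for all designs if \(\ln p\leq c_1\ell_n\) and fails if \(\ln p\geq c_2\ell_n\). The same holds for mBIC2, where for consistency we also assume \(p_0^2\ln p=O(n^\alpha)\) with \(\alpha<1\).
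\item[(b)] Let \(\ln p/\ell_n\rightarrow x\in(0,\infty)\). If \(J=1\), then mBIC is consistent for all designs when \(2^{d+1}C_Fx^d<2-1/d\) and fails when \(2^{d+1}C_Fx^d>2-1/d\). If instead \(p_0=n^{1-o(1)}\), the same holds with \(3\) in place of \(2-1/d\).
\item[(c)] Let \(\ln p/\ell_n\rightarrow\infty\) and \(0<\theta<1\). The criterion with penalty \(2\ln p+(1+\theta)C_F\tau_n\) per predictor is consistent for all designs. The criterion with penalty \(2\ln p+(1-\theta)C_F\tau_n\) fails.
\end{enumerate}
\end{corollary}

\begin{proof}
By (\ref{tau}), \(\tau_n=2^{d+1}(\ln p/\ell_n)^d\ln n\). For (a), note that \(2\ln J+\ln\ln p\leq2\ln n\) for large \(n\), and that \(\ln p=O(\ell_n)\) implies \(\ln n-\ln\ln p\geq(1/d-o(1))\ln n\). In (b), we have \(\ln\ln p\sim(1-1/d)\ln n\) in the first case. In the second, \(\ln J\sim\ln n\) and \(\ln\ln p=o(\ln n)\). In (c), \(\ln n=o(\tau_n)\) and \(\tau_n=o(\ln p)\), so both theorems apply with \(a_n=(1\pm\theta)C_F\tau_n\).
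\end{proof}

\subsection{Rate-distortion function}
The constant \(C_F\) has a meaning outside model selection. Let \(R(D)\) be the infimum of the mutual information \(I(\e_1;U)\) over all \(U\) with \(\E(\e_1-U)^2\leq D\). For the normal law, \(R(D)=-\frac12\ln D\) when \(D\leq1\).

\begin{theorem}
Assume (\ref{sep}). As \(D\) increases to \(1\),
\begin{equation*}
R(D)=-\tfrac12\ln D-(C_F+o(1))(1-D)^{m/2}.
\end{equation*}
\end{theorem}

\begin{proof}
Let \(D=1-r^2\) and \(\E(\e_1-U)^2\leq D\). Then \(2\E\e_1U\geq r^2+\E U^2\), so \(U'=rU/\sqrt{\E U^2}\) satisfies \(\E U'^2=r^2\) and \(\E\e_1U'\geq r^2\). Hence \(\E\ln L_r(\e_1,U')\geq-\frac12\ln D\). For every \(y\), the function \(L_r(\cdot,y)w_r/\psi_r(y)\) is a probability density with respect to \(F\). Since relative entropy is non-negative,
\begin{equation*}
I(\e_1;U)\geq\E\ln\frac{L_r(\e_1,U')w_r(\e_1)}{\psi_r(U')}\geq-\tfrac12\ln D-Ar^{3d}-(C_F+\eta)r^m.
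\end{equation*}
In the last step we used (\ref{lnw}), \(\E h_r(\e_1)=0\) and Lemma \ref{single}.

Conversely, fix an admissible \(Z\). Given \(\e_1\), draw \(U/r\) from \(\nu_{\e_1}\), and put \(D_r=\E(\e_1-U)^2\). Then
\begin{align*}
I(\e_1;U)\leq I_r&=-\tfrac12\ln(1-r^2)+\frac12-\frac{D_r}{2(1-r^2)}-\E\ln f_r(\e_1)\\
&\leq-\tfrac12\ln D_r-\Phi(Z)r^m+O(r^{m+1}).
\end{align*}
The equality above and Lemma \ref{expansion} give \(D_r=1-r^2+O(r^3)\). As \(D_r\) is continuous, it takes all values below \(1\) that are close to \(1\). It remains to take the supremum over \(Z\).
\end{proof}

\section{Examples}
For \(m=4\), Lemma \ref{dual} gives \(C_F=|\kappa|/12\). For \(m=6\) and \(\kappa<0\), the identity
\begin{equation*}
\He_6(z)=z^2\left(z^2-\tfrac{15}2\right)^2-\tfrac{45}4\He_2(z)-\tfrac{105}4
\end{equation*}
gives \(C_F=7|\kappa|/192\). The supremum is attained by the symmetric variable with variance \(1\) and values \(0\), \(\pm\sqrt{15/2}\).

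Every even \(m\geq4\) occurs. Let \(F\) be the \(d\)-point Gauss quadrature for the normal law. It matches \(2d-1\) moments and is supported on the zeros of \(\He_d\), so \(m=2d\) and \(\kappa=-d!\). The quadrature underestimates the integral of a function whose derivative of order \(2d\) is positive. Hence \(\Psi(t)<1\) for \(t\neq0\), and (\ref{sep}) holds. The case \(d=2\) is the Rademacher law. The case \(d=3\) has values \(-\sqrt3,0,\sqrt3\) with probabilities \(1/6,2/3,1/6\).

For \(J=1\), Corollary \ref{boundary}(b) gives the following boundaries for mBIC.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcccc}
\hline
Errors & \(m\) & \(\kappa\) & \(C_F\) & Critical \(\ln p\)\\
\hline
Rademacher & 4 & \(-2\) & \(1/6\) & \((\frac98n\ln n)^{1/2}\)\\
Uniform & 4 & \(-6/5\) & \(1/10\) & \((\frac{15}8n\ln n)^{1/2}\)\\
Three-point quadrature & 6 & \(-6\) & \(7/32\) & \((\frac{10}{21}n^2\ln n)^{1/3}\)\\
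\hline
\end{tabular}
\end{center}
For Rademacher errors with \(J\ln^2p/(n\ln n)\rightarrow\infty\), part (c) shows that under (\ref{basic}) the minimal penalty per predictor is
\begin{equation*}
2\ln p+\left(\frac43+o(1)\right)\frac{J\ln^2p}n.
\end{equation*}

\subsection{Backcross design}
The worst design need not be artificial. Assume (\ref{basic}) and (\ref{sep}) with \(m=4\), \(p_0=1\) and \(K=2\). Let all entries of \(X\) be independent random signs, as for unlinked markers in a backcross, and let the true coefficient be \(1\).

By Hoeffding's inequality, with probability going to one all inner products between distinct columns, including the column of ones, are \(O(\sqrt{n\ln p})=o(n)\). Then \(\Delta(s)\geq n/2\) for the models in (\ref{ident}). The proof of (\ref{gain}) used only that the true columns are independent of \(\e\), and not their form. It therefore applies with one block of \(n\) rows and Rademacher \(Z\), for which \(\Phi(Z)=C_F\). So mBIC overfits on this design, with probability going to one, as soon as \(x\) exceeds the critical value of Corollary \ref{boundary}(b). Below that value it is consistent for every design satisfying (\ref{ident}).

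\section{Discussion}
Under the separation condition, the restriction \(\ln p=o(\ln^2n)\) of \cite{szulc} can be replaced by \(\ln p\leq c_1\ell_n\), and this order cannot be improved. The range grows with the number of moments that the errors share with the normal law. Among subgaussian laws, only the normal one gives the whole range \(p_0\ln p=o(n)\). The effect cannot be seen with independent gaussian predictors, because by rotation invariance the direction of the noise is then irrelevant to overfitting. The results are asymptotic, and on the boundary \(p\) grows faster than any power of \(n\).

Two questions remain open. First, for \(J\geq2\) the conditions of Theorems \ref{lower} and \ref{upper} differ in the sign of \(\ln\ln p\). This does not affect the order of the boundary or the minimal penalty in Corollary \ref{boundary}(c), but it leaves the exact constant undetermined outside the two cases of part (b). Second, there are non-normal strictly subgaussian laws that violate (\ref{sep}), for example those with \(\Psi(t)=1\) at some \(t\neq0\) \cite{bcg}. Theorem \ref{lower} applies to them, as it does to subgaussian laws that are not strictly subgaussian, but we do not claim that it is sharp in these cases.

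\end{document}
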